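# The Size of Dual Attaining Sets for Sampled Mean–CVaR Portfolio Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the set-valued duality theory of Heyde, Löhne and Tammer, the dual supremum of a multiple objective linear program is attained on a finite set of vertices. We study how large such a set must be in their application, the mean–CVaR portfolio problem with $n$ assets and $m$ sampled scenarios. Let $n$ be fixed, and let the scenarios be drawn independently from a fixed density with finite mean. The expected number of dual solutions needed is $O(m^{(n+1)/2})$ at every risk level in $(0,1)$ and $O(m^{n/2})$ at almost every risk level. For $n\ge3$, the second bound cannot be replaced by any smaller order. In particular, we construct a density with bounded support for which, at each risk level above a prescribed positive threshold, almost surely $m^{n/2}/(\log m)^{3n}$ dual solutions are needed for all large $m$. For arbitrary data and $n\ge3$, the worst-case order, averaged over the risk level, is $m^{n-1}$.

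## 1 Introduction

The dual of a multiple objective linear program introduced by Heyde, Löhne and Tammer [4] has hyperplanes as values. Its supremum is attained on the finite set of extreme solutions [4, Theorem 20]. The theory is applied in [4, Section 4] to portfolio selection with two criteria, the expected return and the Conditional Value at Risk (CVaR). Following Rockafellar and Uryasev [10], the distribution of the returns is replaced there by a sample. Each dual solution describes a worst-case probability distribution, and the authors propose to report all dual solutions to the investor. We ask how far this list can be shortened without changing the supremum. The question amounts to counting the linear pieces of the efficient frontier.

General bicriteria linear programs can have exponentially many pieces, see Murty [8]. Mean–risk frontiers are nevertheless computed by parametric simplex methods, see Ruszczyński and Vanderbei [12]. For the related problem of regression quantiles, Portnoy [9] proved under regularity assumptions that $m$ random observations give $O(m\log m)$ breakpoints in probability. One might therefore expect nearly linear growth for samples from any continuous distribution.

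The upper bounds available for our problem come from counting $k$-facets, that is, hyperplanes spanned by $n$ of $m$ points in $\mathbb R^n$ with $k$ points on one side. For arbitrary points and $n\ge4$, Cao, Qi and Wang [2] obtain $O(m^{n-1/n})$. For samples from a density, Leroux and Rademacher [7] bound the expected number of halving facets by $O(m^{n-1/2})$, and by $O(m^{5/4})$ in the plane. Bárány and Steiger [1] obtain $O(m^{n-1})$ for spherically symmetric distributions. Such counts cannot go below $m^{n-1}$ on average over $k$.

We show that the correct exponent for the frontier is $n/2$, in the following sense. For every density with finite mean and almost every risk level, the expected number of dual solutions needed is $O(m^{n/2})$. If $n\ge3$, every sequence of smaller order is exceeded, along a subsequence, by some density with bounded support, on a whole interval of risk levels. At the exceptional risk levels, which form a null set, we prove only $O(m^{(n+1)/2})$. The densities in our examples are not claimed to be bounded.

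Two earlier ideas enter the proofs. The alternately tilted hyperplanes of Section 4 are adapted from the zonotopes with large planar sections of Rörig, Witte and Ziegler [11]. Conditioning on the points that span a hyperplane is the method of [1], where finite extremal configurations are also turned into a fixed distribution. The additional point here is the effect of sampling errors on the optimality conditions. After the scalarization weight has been eliminated, there remain $n-2$ equations for the portfolio, and each has an error of order $\sqrt m$. The upper bound gains a factor $m^{-1/2}$ from each equation. The example shows that nothing more can be gained.

Section 2 relates dual attainment to the vertices of the frontier. Section 3 contains the upper bounds. In Section 4 we construct the examples, first for arbitrary data and then for samples from a density.

## 2 Attaining sets

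Let $n\ge2$, let $R=(r^1,\dots,r^m)\in\mathbb R^{n\times m}$ be the matrix of returns, and let $\beta\in(0,1)$ be the risk level. We write
$$\tau:=1-\beta,\qquad \mathcal S:=\Big\{x\in\mathbb R^n_+\ \Big|\ \sum_j x_j=1\Big\},\qquad \ell_k(x):=-(r^k)^Tx .$$
The loss functions $\ell_k$ are also called *scenarios*. The two objectives are
$$f_1(x):=\frac1m\sum_k\ell_k(x),\qquad f_2(x):=\min_{\alpha\in\mathbb R}\Big(\alpha+\frac1{\tau m}\sum_k(\ell_k(x)-\alpha)^+\Big).$$
The upper image of problem $(\mathrm P_{\mathrm M})$ in [4] is the polyhedron $\mathcal M:=f[\mathcal S]+\mathbb R^2_+$.

We need the following facts from [4, Lemmas 2, 12 and 16 with the subsequent remark, Theorems 13 and 19]. Each point $(u,c)$ of the dual feasible polyhedron $\mathcal U$ defines a line $\mathcal H(u,c)=\{y\mid c^Ty=b^Tu\}$, and $c^Ty\ge b^Tu$ holds on $\mathcal M$. The supremum of all these lines in the lattice of self-infimal sets is $\operatorname{bd}\mathcal M$. The supremum over a nonempty finite set $\mathcal V\subseteq\mathcal U$ is the boundary of the intersection of the corresponding halfplanes. Every facet of $\mathcal M$ lies on the line of an extreme solution.

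We call $\mathcal V\subseteq\mathcal U$ an *attaining set* if
$$\sup_{(u,c)\in\mathcal V}\mathcal H(u,c)=\sup_{(u,c)\in\mathcal U}\mathcal H(u,c),$$
and denote the least cardinality of an attaining set by $N(R,\beta)$. If $R$ consists of the first $m$ terms of an independent sequence with common distribution $P$, we write $N_m(\beta)$.

**Lemma 1.** *$N(R,\beta)$ is the number of facets of $\mathcal M$, that is, one more than the number of its vertices. The function $N$ is lower semicontinuous on $\mathbb R^{n\times m}\times(0,1)$.*

*Proof.* The lines of a finite attaining set cover $\operatorname{bd}\mathcal M$, so each facet lies on one of them. Conversely, one extreme solution for each facet gives an attaining set.

The vertices of $\mathcal M$ correspond to the linear pieces of the concave function
$$\varphi(\theta):=\min_{x\in\mathcal S}\big(\theta f_1(x)+\tau f_2(x)\big),\qquad\theta>0 .$$
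Choose disjoint compact intervals in $(0,\infty)$ centered at the kinks of $\varphi$. On each of them, the value at the midpoint exceeds the mean of the values at the endpoints. Since $\varphi(\theta)$ is continuous in $(R,\beta)$, these strict inequalities persist under small perturbations. Each interval then still contains a kink. $\square$

**Remark.** Lower bounds for $N$ also apply to the worst-case probability vectors $q$ in problem $(\bar{\mathrm D}_{\mathrm M})$ of [4]. For fixed $q$, all dual inequalities are valid for
$$\operatorname{conv}\Big\{\Big(-\tfrac1m\textstyle\sum_kr^k_j,\ -\sum_kq_kr^k_j\Big)\ \Big|\ j=1,\dots,n\Big\}+\mathbb R^2_+ .$$
This polyhedron contains $\mathcal M$ and has at most $n+1$ facets. An attaining set therefore involves at least $N/(n+1)$ different vectors $q$.

For $\theta>0$ we set
$$\Phi_\theta(x,\alpha):=\tau\alpha+\frac1m\sum_k\Big((\ell_k(x)-\alpha)^++\theta\ell_k(x)\Big),$$
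so that $\min_\alpha\Phi_\theta(x,\alpha)=\theta f_1(x)+\tau f_2(x)$.

Let $J\subseteq\{1,\dots,n\}$ and $T\subseteq\{1,\dots,m\}$ with $|J|=|T|\ge2$. The pair $(J,T)$ is called a *basis* if the system
$$x_j=0\ \ (j\notin J),\qquad \sum_jx_j=1,\qquad \ell_k(x)=\alpha\ \ (k\in T)$$
has a unique solution $(x,\alpha)$ and $x_j>0$ for $j\in J$. The matrix $R$ is *generic* if $\ell_k(x)\ne\alpha$ for every basis and every $k\notin T$. Lebesgue almost all matrices are generic.

For each $J$ fix $j_0\in J$, and let $Z_k:=(r^k_j-r^k_{j_0})_{j\in J\setminus\{j_0\}}$. With a basis we associate
$$K:=|\{k\mid\ell_k(x)>\alpha\}|,\qquad A:=\sum_{\ell_k(x)>\alpha}Z_k,\qquad B:=\sum_{\ell_k(x)<\alpha}Z_k .$$

**Lemma 2.** *If $R$ is generic, then $N(R,\beta)-n-1$ is at most the number of bases that satisfy both*
$$\tau m-|J|\le K\le\tau m\tag{1}$$
*and*
$$A+sB+\sum_{k\in T}s_kZ_k=0\quad\text{for some } s,s_k\in[0,1].\tag{2}$$

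*Proof.* Let $y$ be a vertex of $\mathcal M$. Choose $\theta>0$ such that $y$ is the only minimizer of $\theta y_1+\tau y_2$ on $\mathcal M$. The minimizers of $\Phi_\theta$ on $\mathcal S\times\mathbb R$ form a nonempty polytope, because $0<\tau<1$. Let $(x,\alpha)$ be a vertex of this polytope and let $J$ be the support of $x$. Then $f(x)=y$. At most $n$ vertices $y$ lead to $|J|=1$, so assume $|J|\ge2$.

The equation $\sum x_j=1$, together with those equations $x_j=0$ and $\ell_k(x)=\alpha$ that hold at $(x,\alpha)$, determines this point. Otherwise $\Phi_\theta$ would be affine, and hence constant, on a feasible segment with midpoint $(x,\alpha)$. Thus $(x,\alpha)$ belongs to a basis $(J,T)$, and different vertices $y$ give different bases.

By optimality and genericity there are $\lambda_k\in[0,1]$, $k\in T$, with
$$K+\sum_{k\in T}\lambda_k=\tau m,\qquad (1+\theta)A+\theta B+\sum_{k\in T}(\lambda_k+\theta)Z_k=0 .$$
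The first equation gives (1). Dividing the second by $1+\theta$ gives (2). $\square$

## 3 Upper bounds

Condition (1) is the one used in counting $k$-facets. To exploit (2) we use Esseen's inequality [3]: for every random vector $X$ in $\mathbb R^D$ and all $a,a'>0$,
$$\sup_y\Pr(|X-y|\le a)\le C(D,a,a')\int_{|\zeta|\le a'}\big|E\exp(i\zeta^TX)\big|\,d\zeta .$$
Here $|\cdot|$ is the Euclidean norm. We need a consequence that is uniform under conditioning.

**Lemma 3.** *Let $D\ge1$ and $\gamma>0$, and let $Z$ be a random vector in $\mathbb R^{D+1}$ with a density. There is a constant $C$ with the following property. If $A$ is the sum of $K\ge1$ independent copies of $Z$ conditioned on an event of probability at least $\gamma$, and $\Pi\in\mathbb R^{D\times(D+1)}$ has orthonormal rows, then*
$$\sup_y\Pr(|\Pi A-y|\le n)\le CK^{-D/2}.$$

*Proof.* Let $Z'$ be an independent copy of $Z$. Since $Z-Z'$ has a density, there are $L,\sigma>0$ such that for all unit vectors $v$,
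$$\Pr\big(|Z-Z'|>L\ \text{ or }\ |v^T(Z-Z')|<\sigma\big)\le\gamma^2/2 .$$
For two independent conditioned copies $X,X'$, the corresponding probability is at most $1/2$. Using $1-\cos t\ge t^2/3$ for $|t|\le1$, we obtain for $|\omega|\le1/L$
$$|E\exp(i\omega^TX)|^2=E\cos\big(\omega^T(X-X')\big)\le1-\sigma^2|\omega|^2/6 .$$
Take $\omega=\Pi^T\zeta$. The characteristic function of $\Pi A$ then has modulus at most $\exp(-K\sigma^2|\zeta|^2/12)$ for $|\zeta|\le1/L$, and Esseen's inequality gives the assertion. $\square$

**Theorem 4** (upper bounds). *Let $n\ge2$, and let $P$ be a distribution on $\mathbb R^n$ with a density and a finite first moment.*

(i) *For every $\beta\in(0,1)$ we have $E\,N_m(\beta)=O(m^{(n+1)/2})$.*

(ii) *For Lebesgue almost every $\beta\in(0,1)$ we have $E\,N_m(\beta)=O(m^{n/2})$.*

*The implied constants depend on $n$, $P$ and $\beta$.*

*Proof.* The sample is almost surely generic, so Lemma 2 applies. Let $m$ be large and fix $J,T$ with $|J|=|T|=p\ge2$. Condition on $(r^k)_{k\in T}$. These vectors decide whether $(J,T)$ is a basis. Suppose it is, with solution $(x,\alpha)$, and put
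$$H:=P\{r\mid -r^Tx>\alpha\},\qquad W:=\prod_{k\in T}(1+|Z_k|).$$

The number $K$ is binomial with parameters $m':=m-p$ and $H$. For an integer $k\in[\tau m-p,\tau m]$, Stirling's formula and Pinsker's inequality give
$$\Pr(K=k)\le Cm^{-1/2}\exp\big(-2m'(H-k/m')^2\big).$$
Since $k/m'=\tau+O(1/m)$, condition (1) has conditional probability at most
$$Cm^{-1/2}\exp\big(-m(H-\tau)^2\big).\tag{3}$$

Assume that $H\ge\tau/2$ and $p\ge3$. Condition also on the index set $\{k\mid\ell_k(x)>\alpha\}$, supposed to satisfy (1), and on all scenarios outside this set. Then $B\in\mathbb R^{p-1}$ is fixed, and $A$ is a sum as in Lemma 3 with $D=p-2$, $\gamma=\tau/2$ and $K\ge\tau m/2$. Choose $\Pi$ with $\Pi B=0$. Condition (2) implies
$$\Pi A\in-\sum_{k\in T}[0,1]\,\Pi Z_k .$$
Cut each segment on the right into at most $1+|Z_k|$ pieces of length at most one. This covers the sum by at most $W$ balls of radius $n$. Hence (2) has conditional probability at most $CWm^{-(p-2)/2}$. For $p=2$ this bound is trivial.

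If $H<\tau/2$, we use instead that $\exp(-m(H-\tau)^2/2)\le Cm^{-(p-2)/2}$. In both cases, by (3), the probability of (1) and (2), given $(r^k)_{k\in T}$, is at most
$$CWm^{-(p-1)/2}\exp\big(-m(H-\tau)^2/2\big).$$

Define a measure on $[0,1]$ by
$$\mu_J(F):=E\big[W\cdot\mathbf 1\{(J,T)\text{ is a basis and }H\in F\}\big].$$
It does not depend on $T$, $m$ or $\beta$. It is finite, because the factors of $W$ are independent and integrable. There are at most $m^p$ sets $T$, so
$$E\,N_m(\beta)\le n+1+C\sum_{|J|\ge2}m^{(|J|+1)/2}\int\exp\big(-m(h-\tau)^2/2\big)\,d\mu_J(h).\tag{4}$$
This proves (i).

By Lebesgue's differentiation theorem for finite measures, for almost every $\tau$ there is $C'$ such that $\mu_J([\tau-t,\tau+t])\le C't$ for all $t>0$ and all $J$. For such $\tau$, each integral in (4) is at most
$$\sum_{i\ge0}\exp(-i^2/2)\,C'(i+1)m^{-1/2}=O(m^{-1/2}).$$
This proves (ii). $\square$

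**Remark.** If $P$ has bounded support, then $W$ is bounded. The proof then also gives $E\,N_m(\beta)=O\big(\sum_{p=2}^nm^{1-p/2}h_p(m)\big)$ for every $\beta$, where $h_p(m)$ is the largest number of $k$-facets, for any $k$, of $m$ points in general position in $\mathbb R^p$. The conjectured bound $h_p(m)\le m^{p-1+o(1)}$ (see [7, Section 1]) would thus give $E\,N_m(\beta)\le m^{n/2+o(1)}$ for these distributions at every risk level.

## 4 Examples with large attaining sets

From now on $n\ge3$ and $d:=n-1$. We use coordinates $\xi\in\mathbb R^d$ on the affine hull of $\mathcal S$, given by
$$x_j=\frac1n+\frac{\xi_j}{n^2}\quad(j\le d),\qquad x_n=1-\sum_{j\le d}x_j .$$
The cube $[-1,1]^d$ corresponds to a subset of $\mathcal S$. A scenario is now an arbitrary affine function $a_0+a_1\xi_1+\dots+a_d\xi_d$. Its coefficients and its return vector are related by a linear bijection. Gradients are taken with respect to $\xi$, and $e_1,\dots,e_d$ denote the unit vectors.

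### 4.1 Switches and tangents

Let $\nu\ge1$ be an integer and let $0<\eta\le1/(d(\nu+2))$. Put
$$\delta_j:=\eta^{2(j-1)}\quad(1\le j\le d),\qquad t_i:=-1+\frac{2i}{\nu+1}\quad(0\le i\le\nu+1).$$
Let $\sigma_i:=(-1)^i$ for $1\le i\le\nu$, and $\sigma_i:=(-1)^i/2$ for $i\in\{0,\nu+1\}$. Then
$$\sum_{i'<i}\sigma_{i'}=-\frac{\sigma_i}2\quad(1\le i\le\nu),\qquad\sum_{i=0}^{\nu+1}\sigma_i=0.\tag{5}$$
We define *switches* $g_{j,i}$ and *tangents* $g_u$ by
$$g_{j,i}(\xi):=\eta(\xi_j-\delta_jt_i)+\sigma_i\xi_{j+1}\qquad(1\le j\le d-1,\ 0\le i\le\nu+1),$$
$$g_u(\xi):=\eta\big(u\xi_d-\delta_du^2/2\big)\qquad(0\le u\le1).$$
The switches follow the pattern of [11, Section 4]. Their purpose is to make $\xi_{j+1}$ cross its range each time $\xi_j$ passes a switch. The tangents produce many vertices during each crossing by $\xi_d$.

The first lemma provides the primal points. Let $\mathcal I:=\{1,\dots,\nu\}^{d-1}$.

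**Lemma 5.** *Let $(i_1,\dots,i_{d-1})\in\mathcal I$ and $0\le u<u'\le1$. There are $\xi\in[-1,1]^d$ and $\gamma\in[0,\eta]$ with $\|\xi-t_{i_1}e_1\|_1\le3\eta$ such that, for all switches and tangents,*
$$\operatorname{sign}(g_{j,i}(\xi)-\gamma)=\operatorname{sign}(i_j-i),\qquad\operatorname{sign}(g_v(\xi)-\gamma)=\operatorname{sign}\big((v-u)(u'-v)\big).$$

*Proof.* Set $\xi_d:=\delta_d(u+u')/2$ and $\gamma:=\eta\delta_duu'/2$. Then
$$g_v(\xi)-\gamma=\eta\delta_d(v-u)(u'-v)/2 .$$
For $j=d-1,\dots,1$, define $\xi_j$ by $g_{j,i_j}(\xi)=\gamma$. If $|\xi_{j+1}|\le\delta_{j+1}$, then
$$|\xi_j-\delta_jt_{i_j}|\le2\delta_{j+1}/\eta=2\eta\delta_j .$$
Since $|t_{i_j}|\le1-2/(\nu+1)$, it follows that $|\xi_j|\le\delta_j$. By induction this holds for all $j$, and $\|\xi-t_{i_1}e_1\|_1\le2\eta+d\eta^2\le3\eta$. Finally,
$$g_{j,i}(\xi)-\gamma=\eta\delta_j(t_{i_j}-t_i)+(\sigma_i-\sigma_{i_j})\xi_{j+1}.$$
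For $i\ne i_j$, the first term has modulus at least $2\eta\delta_j/(\nu+1)$. The second has modulus at most $2\eta^2\delta_j$, which is smaller. $\square$

We next give conditions under which many of these points are optimal in the presence of further scenarios. Fix an affine function $\ell_0$, and suppose that $\ell_1,\dots,\ell_m$ are divided into three classes:

- $m_{\rm sw}$ switch scenarios $\ell_0+g_{j,i}$, with repetitions allowed;
- $m_{\rm ta}$ tangent scenarios $\ell_0+g_u$, with pairwise different parameters $u$;
- *outer* scenarios, of which we require only $\|\nabla(\ell_k-\ell_0)\|_\infty\le2$.

For $I=(i_1,\dots,i_{d-1})\in\mathcal I$ and $q\in[0,1]^{d-1}$ we define weights $\psi_k$. A scenario $\ell_0+g_{j,i}$ has weight $1$, $q_j$ or $0$ according as $i<i_j$, $i=i_j$ or $i>i_j$. Tangent scenarios have weight $0$. An outer scenario has weight $1$ if $(\ell_k-\ell_0)(t_{i_1}e_1)>0$, and weight $0$ otherwise. Let $m_I$ be the number of outer scenarios of weight $1$, and put
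$$D(q,\theta):=\tau\nabla\ell_0+\frac1m\sum_{k=1}^m\big(\psi_k\nabla(\ell_k-\ell_0)+\theta\nabla\ell_k\big),\qquad(q,\theta)\in[0,1]^{d-1}\times[0,2].$$
Given an integer $L\ge1$, we call $I$ *good* if the following conditions hold.

(G1) $|(\ell_k-\ell_0)(t_{i_1}e_1)|>7\eta$ for every outer scenario.

(G2) $m_I+m_{\rm sw}+1\le\tau m\le m_I+m_{\rm ta}-L$.

(G3) $D_1>\eta$ whenever $\theta=0$, and $D_1<-\eta$ whenever $\theta=2$. For $1\le j\le d-1$, we have $\sigma_{i_j}D_{j+1}<-\eta$ whenever $q_j=0$, and $\sigma_{i_j}D_{j+1}>\eta$ whenever $q_j=1$.

**Lemma 6.** *We have $N(R,\beta)\ge2^{-d}L\cdot|\{I\in\mathcal I\mid I\text{ is good}\}|$.*

*Proof.* Let $u_1<\dots<u_{m_{\rm ta}}$ be the parameters of the tangent scenarios. Fix a good $I$ and $a\in\{1,\dots,L\}$. By (G2), $a<m_{\rm ta}$.

We first construct multipliers $\lambda_k\in[0,1]$, depending on $q$ and on $z\in[0,m_{\rm ta}-a]$. For switch and outer scenarios let $\lambda_k:=\psi_k$. The tangents with parameters below $u_a$ get the multiplier $0$. The tangent with parameter $u_a$ gets $1/2$, and the one with parameter $u_{a+i}$, $i\ge1$, gets $\min\{1,(z-i+1)^+\}$. The tangent multipliers thus sum to $z+1/2$. Consider the $d+1$ equations
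$$D(q,\theta)+\frac1m\sum_{k\text{ tangent}}\lambda_k\nabla(\ell_k-\ell_0)=0,\qquad\sum_k\lambda_k-\tau m=0\tag{6}$$
in the $d+1$ variables $\theta,q_1,\dots,q_{d-1},z$.

The term added to $D$ has maximum norm at most $\eta$. By (G3) and (G2), each left-hand side in (6) therefore has strictly opposite signs on the two faces of the box that belong to the corresponding variable. The Poincaré–Miranda theorem [6] states that a continuous map with this property has a zero. As the signs are strict, the zero lies in the interior of the box. At this zero, (6) gives
$$\sum_k\lambda_k=\tau m,\qquad\sum_k(\lambda_k+\theta)\nabla\ell_k=0 .$$
Consequently
$$\Psi(\xi,\alpha):=\tau\alpha+\frac1m\sum_k\big(\lambda_k(\ell_k(\xi)-\alpha)+\theta\ell_k(\xi)\big)$$
is constant. We have $\Phi_\theta\ge\Psi$, with equality exactly when $\lambda_k=1$ for all $k$ with $\ell_k(\xi)>\alpha$ and $\lambda_k=0$ for all $k$ with $\ell_k(\xi)<\alpha$.

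Apply Lemma 5 with $u=u_a$ and $u'=u_{a+\lceil z\rceil}$, and set $\alpha:=\ell_0(\xi)+\gamma$. The equality conditions then hold for switches and tangents. For an outer scenario, $\ell_k(\xi)-\alpha$ differs from $(\ell_k-\ell_0)(t_{i_1}e_1)$ by at most $2\cdot3\eta+\eta$. By (G1) the conditions hold for these scenarios too.

Hence the constant $\Psi$ is the minimum of $\Phi_\theta$ on $\mathcal S\times\mathbb R$. Every minimizer satisfies $\ell_k=\alpha$ whenever $0<\lambda_k<1$. Each scenario $\ell_0+g_{j,i_j}$ occurs in the list, since by (G3) the map $D$ depends on $q_j$. Thus every minimizer satisfies
$$g_{1,i_1}(\xi)=\dots=g_{d-1,i_{d-1}}(\xi)=g_{u_a}(\xi)=\alpha-\ell_0(\xi).\tag{7}$$

It remains to count. For each vertex $y$ of $\mathcal M$, fix a portfolio with image $y$ and a minimizing $\alpha$ in the definition of $f_2$. Assign to $(I,a)$ a vertex that minimizes $\theta y_1+\tau y_2$. The point fixed for this vertex minimizes $\Phi_\theta$ and so satisfies (7).

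For a given point and a given $j$, equation (7) leaves at most two choices for $i_j$, because switches $g_{j,i}$ with the same $\sigma_i$ differ by nonzero constants. It leaves at most two choices for $a$, because $u\mapsto g_u(\xi)$ is a polynomial of degree two. Each vertex is therefore assigned to at most $2^d$ pairs $(I,a)$, and Lemma 1 completes the proof. $\square$

### 4.2 Arbitrary data

Without sampling errors, $\nu$ can be proportional to $m$. This gives a counterpart of the theorem in [11] for equally weighted scenarios, against which Theorem 4 can be compared.

**Theorem 7** (arbitrary data). *Let $n\ge3$.*

(i) *There is $C_n$ such that $\int_0^1N(R,\beta)\,d\beta\le C_nm^{n-1}$ for every $R\in\mathbb R^{n\times m}$.*

(ii) *If $0<\varepsilon\le1/2$ and $m\ge24n/\varepsilon$, there is $R\in\mathbb R^{n\times m}$ with*
$$N(R,\beta)\ge\Big(\frac{\varepsilon m}{16n}\Big)^{n-1}\qquad\text{for all }\beta\in[\varepsilon,1-\varepsilon].$$

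*Proof.* (i) There are at most $2^nm^n$ bases. Each satisfies (1) only for $\tau$ in an interval of length at most $n/m$. Lemma 2 gives the bound for generic $R$. It extends to all $R$ by lower semicontinuity and Fatou's lemma.

(ii) Let $\nu:=\lfloor\varepsilon m/(4n)\rfloor-2$ and $L:=\lfloor\varepsilon m/2\rfloor$. Both are at least $\varepsilon m/(8n)$. Take $\ell_0=0$, every switch once, and the two outer scenarios $2+\xi_1$ and $-3-2\xi_1$. Complete the list with distinct tangents.

For all $I$ we have $m_I=1$ and $m_{\rm sw}\le\varepsilon m/4$, which gives (G2) for $\tau\in[\varepsilon,1-\varepsilon]$. By (5),
$$mD(q,\theta)=(1-\theta)e_1+\sum_j\sigma_{i_j}(q_j-\tfrac12)e_{j+1}+O(m\eta).$$
For sufficiently small $\eta$, conditions (G1) and (G3) hold as well. Lemma 6 yields $N\ge2^{-(n-1)}L\nu^{n-2}$. $\square$

In particular, at a fixed risk level, $O(n)$ scenarios can force every attaining set to have size exponential in $n$.

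### 4.3 Samples from a fixed density

We now take $\nu$ slightly below $\sqrt m$, so that the probability of a single switch exceeds the sampling error. The distribution has one block of switches and tangents for each range of sample sizes. A background component makes every sufficiently late block effective at the given risk level.

Fix $\varepsilon\in(0,1)$ and integers $m_s\ge2^s$, $s=1,2,\dots$. Define
$$p_s:=\frac{\varepsilon}{s(s+1)},\qquad\nu_s:=\Big\lceil\frac{\sqrt{m_s}}{s^3}\Big\rceil,\qquad w_s:=\frac{p_s}{8(d-1)(\nu_s+2)},\qquad\eta_s:=\min\Big\{\frac{w_s}{20},\frac{4^{-s}}{20},m_s^{-3}\Big\}.$$
Then $\sum_{s'\ge s}p_{s'}=\varepsilon/s$, and $\nu_s,\eta_s$ satisfy the assumption of Section 4.1.

Let $G_s$ be the following random function, built with the parameters $\nu_s,\eta_s$. It equals each switch with probability $w_s/p_s$. With the remaining probability $7/8$ it is a tangent $g_u$ with $u$ uniform on $[0,1]$. By (5), $\bar g_s:=E\nabla G_s$ lies in $[0,\eta_s]^d$. Put
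$$\ell_{0,s}(\xi):=-4^{-s}-\xi_1-\bar g_s^T\xi .$$

For $\rho\in\mathcal K:=\prod_s[0,\eta_s]$, let $P_\rho$ be the following mixture of distributions of scenarios.

- *Block $s$* has probability $p_s$. Its scenario is $\ell_{0,s}+G_s+\rho_sY$. The affine function $Y$ is independent of $G_s$ and has independent coefficients, uniform on $[-1,1]$.
- The *background* has probability $1-\varepsilon$. Its coefficients are independent and uniform, with $a_0\in[-\frac14,\frac14]$, $a_1\in[\frac\varepsilon4,\frac\varepsilon2]$ and $a_2,\dots,a_d\in[-1,1]$.

The support of $P_\rho$ is bounded, and $P_\rho$ has a density if all $\rho_s$ are positive. Every scenario $\ell$ satisfies $\|\nabla\ell\|_\infty\le2$ and $\|\nabla(\ell-\ell_{0,s})\|_\infty\le2$ for all $s$. The mean gradient within each block is $-e_1$. Hence
$$E\nabla\ell=-\chi e_1,\qquad\chi:=\varepsilon-\tfrac38\varepsilon(1-\varepsilon)\ge\varepsilon/2.\tag{8}$$

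We first treat an unperturbed block.

**Lemma 8.** *There are $c>0$ and $s_0$, depending only on $n$ and $\varepsilon$, with the following property. Let*
$$s\ge s_0,\qquad m_s/2\le m\le m_s,\qquad\varepsilon\le\beta\le1-8/s.\tag{9}$$
*If $\rho\in\mathcal K$ and $\rho_s=0$, then a sample from $P_\rho$ satisfies*
$$\Pr\big(N_m(\beta)\ge c\,m^{n/2}s^{2-3n}\big)>1-\zeta_s,\qquad\zeta_s:=\exp(-cs^2)+56\,m_s^{-2}.\tag{10}$$

*Proof.* We drop the index $s$ from $p_s,\nu_s,w_s,\eta_s,\bar g_s$ and $\ell_{0,s}$. For large $s_0$ we have $p\nu\ge64$, $pm\ge16$ and $mw^2\ge c_1s^2$, with $c_1=c_1(n,\varepsilon)>0$. We apply Lemma 6 with $L:=\lfloor pm/4\rfloor$, regarding all scenarios outside block $s$ as outer. The tangent parameters are almost surely distinct.

*Step 1: the outer scenarios.* Let $|t|\le1$. For a scenario $\ell$ of a block $s'\ne s$, the number $(\ell-\ell_0)(te_1)$ differs from $4^{-s}-4^{-s'}$ by at most
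$$5\eta_{s'}+\eta\le0.3\cdot4^{-\min\{s,s'\}} .$$
It is thus positive exactly when $s'>s$, and its modulus is at least $0.45\cdot4^{-s}>7\eta$. For a background scenario,
$$(\ell-\ell_0)(te_1)=a_0+4^{-s}+(1+a_1+\bar g^Te_1)\,t .$$
The factor of $t$ lies in $[1,2]$, and $a_0$ has density $2$ on its range. The probability that this number lies in $[-7\eta,7\eta]$ is therefore at most $28\eta$. So for any fixed $I$, condition (G1) fails with probability at most $28m\eta\le28m_s^{-2}$.

*Step 2: the choice of $i_1$.* Let $O_t$ be the event that a random scenario $\ell$ is outer and satisfies $(\ell-\ell_0)(te_1)>0$. By Step 1, the function $t\mapsto\Pr(O_t)$ is nondecreasing and has Lipschitz constant $4$. On $[-\frac12,\frac12]$ it runs from $\varepsilon/(s+1)$ to $\varepsilon/(s+1)+1-\varepsilon$. Since $8/s\le\tau\le1-\varepsilon$, the inequalities
$$\tau-\tfrac7{16}p\le\Pr(O_t)\le\tau-\tfrac5{16}p\tag{11}$$
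hold on a subinterval of length at least $p/32$. This subinterval contains at least $\lfloor p(\nu+1)/64\rfloor\ge p\nu/128$ of the points $t_1,\dots,t_\nu$. Call $I$ *admissible* if (11) holds for $t=t_{i_1}$. There are at least $p\nu^{n-2}/128$ admissible tuples.

*Step 3: the expectation of $D$.* Fix an admissible $I$ and let $t=t_{i_1}$. The background contributes
$$\kappa:=\Pr(O_t)-\frac{\varepsilon}{s+1}\in\Big[\tau-\frac\varepsilon s,\ \tau\Big]$$
to the probability of $O_t$. Each block lies entirely inside or entirely outside $O_t$ and has mean gradient $-e_1$. In the background, $a_2,\dots,a_d$ are centered and independent of $O_t$. It follows that
$$E[\mathbf 1_{O_t}(\nabla\ell+e_1)]=\kappa'e_1\qquad\text{with}\quad(1+\tfrac\varepsilon4)\kappa\le\kappa'\le(1+\tfrac\varepsilon2)\kappa .$$
Using $\nabla\ell_0=-e_1-\bar g$, (5) and (8), we obtain
$$\Big\|E\,D(q,\theta)-(\kappa'-\tau-\chi\theta)e_1-w\sum_j\sigma_{i_j}(q_j-\tfrac12)e_{j+1}\Big\|_\infty\le2\eta.\tag{12}$$
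The error consists of $(\Pr(O_t)-\tau)\bar g$ and of the contribution of the terms $\eta e_j$ in the gradients of the switches. Moreover,
$$\kappa'-\tau\ge\frac{\varepsilon\tau}4-\frac{5\varepsilon}{4s}\ge\frac{3\varepsilon}{4s}\ge\frac w2,\qquad\kappa'-\tau-2\chi\le-\frac\varepsilon2\le-\frac w2.\tag{13}$$

*Step 4: the sampling error.* Consider the numbers $m_I/m$, $m_{\rm sw}/m$, $m_{\rm ta}/m$ and the components of $D$ at the $2^d$ corners of its domain. Each is an average of $m$ independent, uniformly bounded random variables. By Hoeffding's inequality [5], they all lie within $w/4$ of their expectations, except with probability at most $C\exp(-c_2mw^2)$. Here $C$ and $c_2>0$ depend only on $n$.

Suppose that they do. Since $D-E\,D$ is affine in $(q,\theta)$, the bound $w/4$ holds on the whole domain. Then (12), (13) and $w/2-w/4-2\eta>\eta$ give (G3). From (11) and $w/4\le p/16$ we get
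$$\tau-\frac p2\le\frac{m_I}m\le\tau-\frac p4,\qquad\frac{m_{\rm sw}}m\le\frac{3p}{16},\qquad\frac{m_{\rm ta}}m\ge\frac{3p}4 .$$
Together with $1/m\le p/16$ and $L\le pm/4$, this gives (G2).

Each admissible tuple thus fails to be good with probability at most $C\exp(-c_1c_2s^2)+28m_s^{-2}$. By Markov's inequality, at least half of the admissible tuples are good, except with at most twice this probability. In that case Lemma 6 yields
$$N_m(\beta)\ge2^{-d}\cdot\frac{pm}8\cdot\frac{p\nu^{n-2}}{256}\ge c\,m^{n/2}s^{-4-3(n-2)}.$$
Decreasing $c$ and increasing $s_0$ if necessary, we obtain (10). $\square$

All blocks can now be perturbed at once.

**Lemma 9.** *There is $\rho^*\in\mathcal K$ with all components positive such that samples from $P_{\rho^*}$ satisfy* (10) *for all $s,m,\beta$ as in* (9)*.*

*Proof.* The space $\mathcal K$ is compact and metrizable in the product topology. Realize the samples for all $\rho$ on one probability space, using the same choices of components, the same background scenarios, and the same copies of $G_s$ and $Y$. The sample matrix is then continuous in $\rho$. By Lemma 1 and Fatou's lemma, the probability in (10) is lower semicontinuous in $(\rho,\beta)$.

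Fix $s\ge s_0$. The pairs $(\rho,\beta)\in\mathcal K\times[\varepsilon,1-8/s]$ for which (10) fails for some integer $m\in[m_s/2,m_s]$ form a compact set. By Lemma 8, the coordinate $\rho_s$ is positive on this set. Choose $\rho_s^*\in(0,\eta_s]$ smaller than all its values there. Then (10) holds for this $s$ whenever $\rho_s=\rho_s^*$, whatever the other components are. For $s<s_0$ take $\rho_s^*:=\eta_s$. $\square$

We can now show that the order in Theorem 4 (ii) is the best possible.

**Theorem 10** (sharpness). *Let $n\ge3$ and $\varepsilon\in(0,1)$.*

(i) *There is a distribution on $\mathbb R^n$ with a density and bounded support such that, for every $\beta\in[\varepsilon,1)$, almost surely*
$$N_m(\beta)\ge\frac{m^{n/2}}{(\log m)^{3n}}\qquad\text{for all sufficiently large }m .$$

(ii) *Let $(a_m)$ be a positive sequence with $a_m=o(m^{n/2})$. There are a distribution on $\mathbb R^n$ with a density and bounded support, and integers $m_1<m_2<\cdots$, such that for every $\beta\in[\varepsilon,1)$,*
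$$\frac{N_{m_s}(\beta)}{a_{m_s}}\to\infty\quad\text{almost surely},\qquad\frac{E\,N_{m_s}(\beta)}{a_{m_s}}\to\infty .$$

*Proof.* In both cases we take $P_{\rho^*}$ from Lemma 9. A given $\beta\in[\varepsilon,1)$ satisfies (9) for all large $s$.

(i) Let $m_s:=2^s$. Then $\sum_s2^s\zeta_s<\infty$. By the Borel–Cantelli lemma, almost surely the event in (10) occurs for all large $s$ and all $m\in(2^{s-1},2^s]$. Since $s\le1+\log_2m$ for these $m$, the assertion follows.

(ii) Choose an increasing sequence $m_s\ge2^s$ with $a_{m_s}\le s^{-3n}m_s^{n/2}$. Since $\sum_s\zeta_s<\infty$, almost surely $N_{m_s}(\beta)\ge cs^2a_{m_s}$ for all large $s$. The statement about expectations follows from Fatou's lemma. $\square$

**Remark.** Multiplying all returns by a positive number, or adding the same constant to all of them, does not change $N$. The returns in Theorem 10 can therefore be confined to any prescribed interval of positive length. We leave open the growth rate for bounded densities, and whether the exponent $n/2$ is valid at every risk level.
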